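# Warm-Start Actor-Critic: Matching Upper and Lower Bounds on the Sub-optimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Warm-start reinforcement learning fine-tunes a prior policy online. Wang, Lin and Zhang (2023) analyzed the warm-start Actor-Critic (A-C) method as a perturbed Newton iteration. Their upper bound is informative only near the optimum, and they left the convergence rate and the sample complexity open. We prove an upper bound that holds for every finite MDP and every initial policy. It contains both the local Newton rate and the classical global bound for approximate policy iteration, and it can be polynomially smaller than either. We also prove a lower bound given by the same recursion, up to absolute constants and a one-step delay. Independent zero-mean Critic noise suffices for this lower bound. When the Bellman Jacobian is $q$-Hölder, the two bounds determine the worst-case iteration count, Critic sampling cost and long-run gap of A-C up to constants. For small errors, the quality of the warm start affects the sampling cost polynomially exactly when $q>2/5$, and it affects the order of the long-run gap exactly when $q>1/2$.

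## 1. Introduction

A policy trained offline is a natural starting point for online reinforcement learning (RL). Fine-tuning it sometimes succeeds in a few updates and sometimes makes no progress. Two kinds of bound describe this process for the A-C method. Let $\Delta_t$ be the sub-optimality gap after $t$ updates, let $\epsilon$ and $\delta$ be the Critic and Actor errors, and let $H=1/(1-\gamma)$. The classical bound (Bertsekas & Tsitsiklis, 1996) is

$$\Delta_{t+1}\le \gamma\Delta_t+\gamma H\epsilon+H\delta. \tag{1}$$

It holds from any start, but it predicts slow convergence to a floor of order $H^2(\epsilon+\delta)$. Wang, Lin and Zhang (2023), henceforth WLZ, assume that the Bellman Jacobian is $q$-Hölder with constant $L$. Their Corollary 4.4 has the form

$$\Delta_{t+1}\le HL\,\Delta_t^{1+q}+\text{bias}_t. \tag{2}$$

This predicts fast convergence, but only within a radius $\rho\asymp(HL)^{-1/q}$ that shrinks as the horizon grows. The two bounds leave the following question unanswered.

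> *How good must the warm start be, and how accurate the updates, for Actor-Critic to reach a given sub-optimality gap?*

We answer it for the worst case, in two steps.

**(1) We measure the approximation errors by how far they can move the transition kernel.** A single function $\kappa$, defined for every finite MDP, controls this movement. It yields the bound

$$\Delta_{t+1}\le \frac{k_t}{1+k_t}\Delta_t+k_t\epsilon+2H\delta,\qquad k_t=\min\{\gamma H,\,4\kappa(2\Delta_t+2\epsilon)\}$$

of Theorem 4.2. The case $k_t=\gamma H$ corresponds to (1), and the case of small $k_t$ to the Newton rate.

**(2) We show that this recursion is sharp, and we solve it.** Theorem 4.3 gives the lower bound for every $\kappa$ and every sequence of error levels. In the Hölder case, with initial gap $\Delta\ge\rho$, the main consequences are as follows. Theorems 4.4 and 4.5 give the parameter ranges.

- Reaching gap $\alpha$ takes $\Theta\big((\Delta/\rho)^q+\log\log(\rho/\alpha)\big)$ iterations.
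- The least sampling cost $\sum_t(\rho/\epsilon_t)^{2}$ is $\Theta\big((\rho/\alpha)^{2/(1+q)}+\int_1^{\Delta/\rho}x^{5q-3}dx\big)$.
- For $q\le1/2$, every start leads to the floor $\epsilon(\epsilon/\rho)^q+H\delta$. For $q>1/2$, the floor jumps to $H^2\epsilon$ at a critical initial gap of order $\rho(\rho/\epsilon)^{1/(2q-1)}$.

**Table 1.** Bounds for policy iteration with inexact updates.

| Paper | Global | Superlinear phase | Matching lower bound |
|---|:-:|:-:|:-:|
| Bertsekas & Tsitsiklis (1996); Lesner & Scherrer (2015) | ✓ | | ✓ |
| WLZ (2023) | | ✓ | |
| Rodríguez et al. (2026), linear-quadratic control | | ✓ | ✓ |
| **This work** | ✓ | ✓ | ✓ |

**Related Work. (Warm-Start RL)** The question and the view of A-C as a perturbed Newton method come from WLZ, who build on Bertsekas (2022). Xie et al. (2021) study a different problem, in which a fixed reference policy is available for collecting data.

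**(Actor-Critic as Newton's Method)** Puterman & Brumelle (1979) derived superlinear convergence of exact policy iteration from regularity of the Jacobian. Gargiani et al. (2024) treat inexact evaluation. Gomes et al. (2026) prove separate global linear and local quadratic rates for viscous Hamilton–Jacobi equations. For linear-quadratic control, Rodríguez et al. (2026) show that the local cost floor is $\Theta(\epsilon^2)$, which is analogous to our small floor at $q=1$. The two phases of our iteration count resemble those of the damped Newton method (Boyd & Vandenberghe, 2004).

**(Finite-Time Analysis and Error Propagation)** Over unrestricted MDPs, (1) is tight for adversarial errors (Bertsekas & Tsitsiklis, 1996; Lesner & Scherrer, 2015). Our lower bound borrows from those examples the idea of passing a loss along a chain of states. It also exploits the bias caused by maximizing over noisy values (Thrun & Schwartz, 1993). For fitted Q-iteration, arXiv:2612.22753 shows that sampling noise alone can cost a factor of the horizon.

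Single-loop A-C attains $\tilde O(\alpha^{-2})$ sample complexity without Hölder regularity (Hamza & Chen, 2026; Kumar et al., 2026). It is also known that margin or curvature conditions improve the exponent with which estimation error enters the loss of a greedy policy (Farahmand, 2011; Hu et al., 2021; Duan & Wainwright, 2024; Wang, Blanchet & Glynn, 2026). The exponent $1+q$ in our small floor is an instance of that effect. To our knowledge, the global recursion, its lower bound and the two thresholds are new.

## 2. Background

**Markov Decision Processes.** An MDP $M$ has a finite state set $\mathcal S$, finitely many actions at each state, real rewards and a discount factor $\gamma\in(0,1)$. Policies are stationary and may be randomized. A policy $\pi$ has reward vector $r_\pi$ and transition matrix $P_\pi$. We write $\|\cdot\|$ for the sup norm and its induced matrix norm, and $\mathrm{sp}(v)=\max v-\min v$.

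Let $d_s(\pi,\pi')$ be the total variation distance between $P_\pi(s,\cdot)$ and $P_{\pi'}(s,\cdot)$. Then

$$\sup_{\mathrm{sp}(w)\le x}\big[(P_\pi-P_{\pi'})w\big](s)=x\,d_s(\pi,\pi'). \tag{3}$$

**Value Functions.** The value of $\pi$ is $v^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. Fix a deterministic optimal policy $\pi^*$, with value $v^*$. For a sequence of policies $\pi_t$, the *loss* is $u_t=v^*-v^{\pi_t}\ge0$ and the *gap* is $\Delta_t=\|u_t\|$.

**Bellman Operator.** Put $T^\pi v=r_\pi+\gamma P_\pi v$ and $Tv=\max_\pi T^\pi v$. Let $\pi(v)$ denote a deterministic policy attaining the maximum, with $\pi(v^*)=\pi^*$.

### 2.1 Policy Iteration as Newton's Method

Policy iteration is Newton's method for $v-Tv=0$, with Jacobian $J_v=I-\gamma P_{\pi(v)}$. Its speed depends on how far $T$ is from its linearization $T^{\pi^*}$.

**Definition 2.1 (Modulus).** Set $\kappa_M(0)=0$ and, for $x>0$,

$$\kappa_M(x)=\frac Hx\,\sup\big\{\|Tv-T^{\pi^*}v\|:\ \mathrm{sp}(v-v^*)\le x\big\}.$$

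Define the *displacement* $\lambda_\pi(s)=\gamma H\,d_s(\pi,\pi^*)$ and the *cost* $h_\pi=H(v^*-T^\pi v^*)\ge0$. We have

$$H(T^\pi v-T^{\pi^*}v)=\gamma H(P_\pi-P_{\pi^*})(v-v^*)-h_\pi. \tag{4}$$

Together with (3), this gives

$$\kappa_M(x)=\max_{\pi,s}\big[\lambda_\pi(s)-h_\pi(s)/x\big], \tag{5}$$

where the maximum is attained by a deterministic policy.

Call any nondecreasing function $\kappa:[0,\infty)\to[0,\gamma H]$ a *profile*. Let $\mathcal M(\kappa)$ be the class of MDPs with discount $\gamma$ and $\kappa_M\le\kappa$. By (5), $\kappa_M$ is itself a profile, so results for general $\kappa$ apply to every MDP. We use the following condition only to obtain explicit rates.

**Assumption 2.2 (Hölder Jacobian).** For some $q\in(0,1]$ and $L>0$, every $v$ satisfies $\|J_v-J_{v^*}\|\le L\|v-v^*\|^q$.

WLZ impose this inequality in Euclidean norm and only at the values of the iterates. We state it for all $v$ because the Actor acts on estimated values.

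Adding a constant to $v$ does not change $Tv-T^{\pi^*}v$, so we may take $\|v-v^*\|\le x/2$ in Definition 2.1. Under Assumption 2.2, (4) then gives $\|Tv-T^{\pi^*}v\|\le L(x/2)^{1+q}$. Hence $M\in\mathcal M(\kappa_q)$, where

$$\kappa_q(x)=\min\{\gamma H,(x/\rho)^q\},\qquad \rho=\Big(\frac{2^{1+q}}{HL}\Big)^{1/q}.$$

This profile saturates at $R=\rho(\gamma H)^{1/q}$. Unlike $\rho$, the scale $R$ does not shrink as $H$ grows.

### 2.2 An Illustrative Example of Persistent Error

The initial policy can determine the limiting performance even in a very small MDP.

**Proposition 2.3 (Four-State Example).** Let $\kappa$ be a profile and let $\ell>0$ satisfy $\kappa(\ell)\ge5$. There are a four-state MDP in $\mathcal M(\kappa)$ and a fixed vector $e$ with $\mathrm{sp}(e)=6\ell/\kappa(\ell)^2$ such that the iteration $\pi_{t+1}=\pi(v^{\pi_t}+e)$ has both of the following properties.

1. From some initial policy, $4\ell<\Delta_t<5\ell$ for all $t\ge0$.
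2. From every initial policy with $\Delta_0\le\ell/2$, we have $\Delta_t=0$ for all $t\ge1$.

Write $k=\kappa(\ell)$ and $\epsilon=\mathrm{sp}(e)$. The Critic error makes the losses of two states oscillate in opposite phase, with amplitude about $k\epsilon$. A third state always moves toward the one that is currently better, which is the one about to become worse. This multiplies the loss by a second factor of $k$. Appendix A gives the proof.

## 3. Characterization of Approximation Errors

**Actor-Critic with Inexact Updates.** Starting from $\pi_0$, the method repeats two steps.

*Critic update:*
$$\hat v_t=v^{\pi_t}+e_t,\qquad \mathrm{sp}(e_t)\le\epsilon_t. \tag{6}$$

*Actor update:*
$$T^{\pi_{t+1}}\hat v_t\ge T\hat v_t-\delta_t. \tag{7}$$

The level $\epsilon_t$ covers sampling error, truncated rollouts and value approximation. The level $\delta_t$ covers policy approximation and incomplete optimization. The errors may be biased and may depend on the past. Appendix H extends the upper bounds to Critics that estimate $Q$-functions. From now on, $M\in\mathcal M(\kappa)$.

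### 3.1 Effect of the Critic Error

Let $\bar\pi_{t+1}=\pi(v^{\pi_t})$ be the exact update. Define the defect of the actual update by $\beta_t=\|Tv^{\pi_t}-T^{\pi_{t+1}}v^{\pi_t}\|$.

**Proposition 3.1 (Critic Error).** Under (6) and (7),

$$H\beta_t\le\epsilon_t\min\big\{\gamma H,\ \|\lambda_{\bar\pi_{t+1}}\|+\|\lambda_{\pi_{t+1}}\|\big\}+H\delta_t .$$

The Critic error therefore matters only in proportion to the displacements of the two updates.

### 3.2 Effect of the Actor Error

The modulus bounds these displacements even when the Actor is inexact.

**Proposition 3.2 (Actor Error).** Let $z>0$ and $\delta\ge0$. If $\mathrm{sp}(v-v^*)\le z$ and $T^\pi v\ge Tv-\delta$, then

$$\|\lambda_\pi\|\le2\kappa(2z)+H\delta/z .$$

Both propositions are proved in Appendix B.

## 4. The Impact of Approximation Errors on the Sub-optimality Gap

**The Perturbed Newton Step.** The usual Newton estimate multiplies the gap by the displacement $\lambda$, which gives no contraction when $\lambda\ge1$. Coupling the two transition kernels replaces $\lambda$ by $\lambda/(1+\lambda)$.

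**Proposition 4.1 (One Step).** For any two policies $\pi_t$ and $\pi_{t+1}$, with $\lambda=\|\lambda_{\pi_{t+1}}\|$,

$$\Delta_{t+1}\le\frac{\lambda}{1+\lambda}\Delta_t+H\beta_t .$$

This already improves the sup-norm form of (2) when the Hölder inequality is assumed only at $v^{\pi_t}$, as in WLZ. In that case $\|\lambda_{\bar\pi_{t+1}}\|\le HL\Delta_t^q/2$. Applying the proposition to the exact update gives

$$\Delta_{t+1}\le\frac{HL\Delta_t^{1+q}}{2+HL\Delta_t^q}+\|v^{\pi_{t+1}}-v^{\bar\pi_{t+1}}\| .$$

The first term contracts at every distance from the optimum.

### 4.1 Upper Bound on the Gap

**Theorem 4.2 (Upper Bound).** Let $\bar k(x)=\min\{\gamma H,4\kappa(2x)\}$. Every run of (6)–(7) on an MDP in $\mathcal M(\kappa)$ satisfies

$$\Delta_{t+1}\le\frac{\bar k(\Delta_t+\epsilon_t)}{1+\bar k(\Delta_t+\epsilon_t)}\,\Delta_t+\bar k(\Delta_t+\epsilon_t)\,\epsilon_t+2H\delta_t . \tag{8}$$

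The proof is in Appendix C. The bound holds on each sample path, so $\epsilon_t$ and $\delta_t$ may be the realized errors.

**Recovering the Earlier Bounds.** Since $\bar k\le\gamma H$, (8) implies (1), apart from the factor 2 on $\delta_t$. Under Assumption 2.2 it also implies

$$\Delta_{t+1}\le2HL(\Delta_t+\epsilon_t)^{1+q}+2H\delta_t .$$

This has the form of (2), with an explicit perturbation that vanishes with the errors.

### 4.2 Lower Bound on the Gap

Theorem 4.5 of WLZ states a lower bound in terms of accumulated biases. It cannot hold in the generality stated. Take one state with two actions of rewards $0$ and $-1$, start from the worse action, and update exactly. All biases vanish and $\Delta_1=0$, whereas that bound asserts $\Delta_1\ge\gamma H$. We instead prove a worst-case lower bound that mirrors (8).

**Theorem 4.3 (Lower Bound).** Fix a profile $\kappa$, a number $y_0>0$, an integer $\tau\ge1$, a probability $p\in(0,1)$ and numbers $\epsilon_t,\delta_t\ge0$. Put $\underline k(x)=\kappa(x/12)/256$ and $y_{-1}=y_0$, and define

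$$y_{t+1}=\frac{\underline k(y_t+\epsilon_t)}{1+\underline k(y_t+\epsilon_t)}\,y_t+\underline k\big(\min\{y_t,y_{t-1}\}+\epsilon_t\big)\,\epsilon_t+\frac{H\delta_t}{64}. \tag{9}$$

Let $\zeta_{t,s}$ be i.i.d. symmetric random variables with $\mathbf P(\zeta_{t,s}\ge1)\ge1/3$.

There exist an MDP $M\in\mathcal M(\kappa)$ with $O(\tau\log(2\tau/p))$ states, a set $\mathcal O$ of states, a policy $\pi_0$ with $\Delta_0=y_0$, and an Actor satisfying (7), with the following property. If the Critic error is

$$e_t(s)=\tfrac12\epsilon_t\,\zeta_{t,s}\,\mathbf 1\{s\in\mathcal O\},$$

then with probability at least $1-p$ we have $\Delta_t\ge y_t$ for all $t\le\tau$. Moreover, $\|\mathbf E[v^*-v^{\pi_t}]\|\ge(1-p)y_t$ for all $t\le\tau$.

Whenever $\delta_t=0$, the Actor is exactly greedy and breaks ties by a fixed ordering of the actions. If $\kappa=\kappa_q$, then $M$ satisfies Assumption 2.2.

The proof is in Appendix D. Apart from constants, (9) differs from (8) only by the delay in its second term. The delay has no effect while $y_t$ is nonincreasing, and it does not change the fixed points.

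**Unbiased Critics.** Take $\kappa\equiv\gamma H$, $\epsilon_t=\epsilon$ and $\delta_t=0$. Then $\lim y_t\ge(\gamma H/256)^2\epsilon$. Independent zero-mean noise thus attains the floor of (1) up to a constant. In particular, an unbiased Critic with an exact Actor does not suffice for the superlinear convergence in Proposition 4.3 of WLZ, which assumes that the whole Newton perturbation is unbiased.

### 4.3 When the Warm Start Matters

Let $\kappa=\kappa_q$ and $\gamma\ge1/2$. For $\Delta>0$, let $G_t$ be the supremum of $\Delta_t$ over all $M\in\mathcal M(\kappa_q)$, all $\pi_0$ with $\Delta_0\le\Delta$, and all runs of (6)–(7). If the $\zeta_{t,s}$ in Theorem 4.3 are uniform signs, then (6) holds. Therefore

$$G_t\ge y_t\qquad\text{when } y_0=\Delta. \tag{10}$$

Constants in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $q$. Both theorems below remain true if the supremum is restricted to MDPs satisfying Assumption 2.2.

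**Theorem 4.4 (Long-Run Gap).** There are $c,C>0$, depending only on $q$, such that the following holds. Suppose $\epsilon_t=\epsilon$ and $\delta_t=\delta$ with $\epsilon+H\delta\le c\rho$, and put

$$\Gamma=\frac\epsilon\rho\Big(\frac{\min\{\Delta,R\}}\rho\Big)^{\max\{2q-1,\,0\}}.$$

1. If $\Gamma\le c$, then $\liminf_tG_t\asymp\limsup_tG_t\asymp\epsilon(\epsilon/\rho)^q+H\delta$.
2. If $\Gamma\ge C$, then $\liminf_tG_t\asymp\limsup_tG_t\asymp H^2\epsilon$. Moreover, some run on a four-state MDP in $\mathcal M(\kappa_q)$ has $\Delta_0\le\Delta$ and $\Delta_t>\frac45\min\{\Delta,R\}$ for all $t$.

**The Threshold for Wash-out.** For $q\le1/2$, case 1 always applies, so the effect of the initial policy is washed out. For $q>1/2$ and $R/H^2\ll\epsilon\ll\rho$, both cases occur. They are separated by an initial gap of order $\rho(\rho/\epsilon)^{1/(2q-1)}$, which is far larger than the Newton radius $\rho$.

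For a comparison with earlier bounds, take $q=1/2$, $L=1$, $\Delta=1$, $\delta=0$ and $\epsilon=c\rho\asymp H^{-2}$. Bound (1) gives a floor of constant order, and (2) does not contract at that scale. The true worst-case floor is of order $H^{-2}$.

**Theorem 4.5 (Iterations and Sampling Cost).** Let $\delta_t=0$, $\rho\le\Delta\le R$ and $0<\alpha\le\rho/16$. Every schedule $\epsilon_0,\dots,\epsilon_{\tau-1}$ with $G_\tau\le\alpha$ satisfies

$$\tau\gtrsim\Big(\frac\Delta\rho\Big)^q+\log\log\frac\rho\alpha,\qquad
\sum_{t<\tau}\Big(\frac\rho{\epsilon_t}\Big)^2\gtrsim\Big(\frac\rho\alpha\Big)^{\frac2{1+q}}+\int_1^{\Delta/\rho}x^{5q-3}\,dx . \tag{11}$$

The same bounds follow from the weaker condition $y_\tau\le\alpha$. Conversely, there is a schedule with $G_\tau\le\alpha$ for which both inequalities hold with $\lesssim$.

The proofs are in Appendices E and F. Combining (1) and (2) would give $H\log(\Delta/\rho)$ in place of $(\Delta/\rho)^q$. For $q=1$ and $\Delta=\rho\sqrt H$, Theorem 4.5 reduces this term from $H\log H$ to $\sqrt H$.

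**Implication for Sample Complexity.** Let $W$ be the right side of the second bound in (11). Suppose that, given the past, a batch of size $N_t$ makes each $e_t(s)$ centered and sub-Gaussian with variance proxy $\sigma^2/N_t$. By a union bound, the batch sizes $N_t=\lceil8\sigma^2\epsilon_t^{-2}\log(2|\mathcal S|\tau/p)\rceil$ ensure (6) for all $t<\tau$ with probability at least $1-p$. So gap $\alpha$ is reached with

$$\sum_tN_t\lesssim\tau+(\sigma/\rho)^2\,W\log(2|\mathcal S|\tau/p).$$

For the converse, apply Theorem 4.3 with $\zeta_{t,s}\sim\mathcal N(0,9)$, $\epsilon_t=2\sigma/(3\sqrt{N_t})$ and $p=1/4$. Any batch sizes fixed in advance that succeed with probability $1/2$ on every instance must give $y_\tau\le\alpha$. Hence $\sum_tN_t\gtrsim(\sigma/\rho)^2W$.

The warm start enters $W$ only through the integral. That integral is bounded for $q<2/5$, logarithmic in $\Delta/\rho$ for $q=2/5$, and polynomial for $q>2/5$.

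**Removing the Dependence on the Warm Start.** Case 2 of Theorem 4.4 arises because an update can make the policy worse. Weisz et al. (2022) prevent this by changing an action only when the improvement is certain. We adapt their idea by scaling the required improvement with the change in the kernel.

**Proposition 4.6 (Guarded Actor).** Let $\kappa$ be any profile and let (6) hold with $\epsilon_t=\epsilon>0$. At each state $s$, choose $\pi_{t+1}(\cdot|s)$ to maximize $(T^\pi\hat v_t)(s)-\gamma\epsilon\,d_s(\pi,\pi_t)$. Then $u_{t+1}\le u_t$ and

$$\Delta_{t+1}\le\frac{\bar k(\Delta_t+2\epsilon)}{1+\bar k(\Delta_t+2\epsilon)}(\Delta_t+2\epsilon).$$

If $\kappa=\kappa_q$ and $(2\epsilon/\rho)^q\le1/16$, then $\limsup_t\Delta_t\le64\,\epsilon(\epsilon/\rho)^q$ from every initial policy.

The proof is in Appendix G.

## 5. Conclusion

One scalar recursion describes the worst-case gap of warm-start A-C, up to constants and a one-step delay. Under Hölder regularity it gives the convergence rate, the Critic sampling cost and the critical quality of the warm start.

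Our analysis takes the uniform error levels $\epsilon_t$ and $\delta_t$ as inputs and does not bound them for a particular function class. The lower bounds concern the iteration (6)–(7) with error levels fixed in advance, and are not lower bounds for all RL algorithms. Adaptive batch sizes and errors measured in weighted norms remain to be studied.

# Appendix

## A. The Example in Section 2.2

**Building Blocks.** The following conventions are also used in Appendix D. Let $h\ge0$ and $0\le k\le\gamma H$, and let $\nu$ be a distribution on states other than $s$. The action $(h;k,\nu)$ at $s$ has reward $-h/H$. It jumps to a state drawn from $\nu$ with probability $k/(\gamma H)$ and otherwise remains at $s$. We write $(h)$ when $k=0$, identify a state with its point mass, and write $\nu u=\sum_{s'}\nu(s')u(s')$.

Each state has a designated action *opt* with $h=0$, and these actions form $\pi^*$. Thus $v^*=0$, and $h$ is the cost defined in Section 2.1. A *sink* is a state whose only action is $(0)$.

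If a policy uses $(h;k,\nu)$ at $s$, its Bellman equation gives the loss

$$u(s)=\frac{h+k\,\nu u}{1+k}. \tag{12}$$

With $\hat u=-\hat v$, an action is greedy for $\hat v$ exactly when it minimizes the *score*

$$h+k\big(\nu\hat u-\hat u(s)\big). \tag{13}$$

The displacement $\lambda$ of an action is at most the larger of its own $k$ and that of *opt*.

Call an action *admissible at level $a\ge0$* if $\lambda\le\kappa(a)$ and $h\ge\lambda a$. Actions with $\lambda=0$ are always admissible.

**Lemma A.1.** If every action is admissible at some level, then $M\in\mathcal M(\kappa)$. If also $\kappa=\kappa_q$, then Assumption 2.2 holds.

*Proof.* The quantity $\lambda-h/x$ is nonpositive for $x\le a$. For $x>a$ it is at most $\kappa(a)\le\kappa(x)$. The first claim follows from (5).

If the action is greedy for $v$, then (3) and (4) give $h\le\lambda\,\mathrm{sp}(v)$. So either $\lambda=0$ or $a\le\mathrm{sp}(v)\le2\|v\|$. In both cases $\lambda\le(2\|v\|/\rho)^q$. The corresponding row of $J_v-J_{v^*}$ has $\ell_1$ norm $2\lambda/H\le L\|v\|^q$. ∎

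**Proof of Proposition 2.3.** Put $k=\kappa(\ell)$ and $D=5\ell/k\le\ell$. The states are $x$, $w_0$, $w_1$ and a sink $o$.

- At $x$, the actions are *opt* $=(0)$ and $b_j=(3k\ell;k,w_j)$ for $j=0,1$.
- At $w_j$, the actions are *opt* $=(0;1,x)$, *exit* $=((1+k)\ell;k,o)$ and *stay* $=(\ell+D)$.

All actions are admissible at level $\ell$. The Critic is exact except that $\hat u(o)=6\ell/k^2$.

Consider the policy that uses $b_j$ at $x$, *stay* at $w_j$ and *exit* at $w_{1-j}$. By (12),

$$u(w_j)=\ell+D,\qquad u(w_{1-j})=\ell,\qquad u(x)=\frac{4k+5}{k+1}\,\ell\in(4\ell,5\ell).$$

At both $w_0$ and $w_1$, *opt* scores more than $2\ell$, while *stay* scores $\ell+D\le2\ell$. The score of *exit* is $\ell+6\ell/k>\ell+D$ at $w_{1-j}$, and $\ell+6\ell/k-5\ell<\ell$ at $w_j$. So the two states exchange actions.

At $x$, the action $b_{1-j}$ scores $k(4\ell-u(x))<0$. The action $b_j$ scores $kD$ more, and *opt* scores $0$. The unique greedy policy is therefore the same policy with $j$ replaced by $1-j$. This proves part 1.

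If $\Delta_t\le\ell/2$, then $\mathrm{sp}(\hat v_t)\le\ell/2+6\ell/25<\ell$. Every action other than *opt* has $h\ge\lambda\ell>0$. By (3) and (4), it is strictly worse than *opt* for $\hat v_t$. Hence $\pi_{t+1}=\pi^*$, which proves part 2. ∎

## B. Proofs of Propositions 3.1 and 3.2

**Proposition 3.1.** Write $\bar\pi=\bar\pi_{t+1}$ and $\pi'=\pi_{t+1}$. Then

$$0\le Tv^{\pi_t}-T^{\pi'}v^{\pi_t}=\big(T^{\bar\pi}\hat v_t-T^{\pi'}\hat v_t\big)+\gamma(P_{\pi'}-P_{\bar\pi})e_t .$$

By (7) and (3), the right side at $s$ is at most $\delta_t+\gamma\epsilon_td_s(\pi',\bar\pi)$. The claim follows from $d_s(\pi',\bar\pi)\le\min\{1,\ d_s(\pi',\pi^*)+d_s(\bar\pi,\pi^*)\}$. ∎

**Proposition 3.2.** Since $T^\pi v\ge T^{\pi^*}v-\delta$, (3) and (4) give $h_\pi\le z\lambda_\pi+H\delta$. By (5) with $x=2z$,

$$\lambda_\pi\le\kappa(2z)+\frac{h_\pi}{2z}\le\kappa(2z)+\frac{\lambda_\pi}2+\frac{H\delta}{2z}. \tag{14}$$

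Rearranging gives the claim. ∎

## C. Proofs of Proposition 4.1 and Theorem 4.2

**Proposition 4.1.** Write $u=u_t$, $u'=u_{t+1}$, $\pi'=\pi_{t+1}$, $P'=P_{\pi'}$, $P^*=P_{\pi^*}$ and $\beta=\beta_t$.

We have $T^{\pi'}v^{\pi_t}\ge Tv^{\pi_t}-\beta\ge v^{\pi_t}-\beta$. Iterating $T^{\pi'}$ gives $v^{\pi'}\ge v^{\pi_t}-H\beta$. Thus $f:=u'-H\beta$ satisfies $f\le u$.

We also have $T^{\pi'}v^{\pi_t}\ge T^{\pi^*}v^{\pi_t}-\beta$, so (4) gives $h_{\pi'}/H\le\gamma(P^*-P')u+\beta$. Substitute this into $u'=h_{\pi'}/H+\gamma P'u'$ and use $1+\gamma H=H$. The result is

$$f\le\gamma P^*u-\gamma P'(u-f). \tag{15}$$

Let $s$ maximize $f$, and put $d=d_s(\pi',\pi^*)$. The entrywise minimum $\omega$ of the rows $P^*(s,\cdot)$ and $P'(s,\cdot)$ has mass $1-d$. Since $u-f\ge0$, we have $[P'(u-f)](s)\ge\omega(u-f)$. Therefore

$$f(s)\le\gamma\big(P^*(s,\cdot)-\omega\big)u+\gamma\,\omega f\le\gamma d\,\Delta_t+\gamma(1-d)f(s). \tag{16}$$

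Hence $f(s)\le\frac{\gamma Hd}{1+\gamma Hd}\Delta_t\le\frac\lambda{1+\lambda}\Delta_t$. ∎

**Theorem 4.2.** Put $z=\Delta_t+\epsilon_t$. If $z=0$, Propositions 3.1 and 4.1 give $\Delta_{t+1}\le H\delta_t$.

Suppose $z>0$. Both $v^{\pi_t}-v^*$ and $\hat v_t-v^*$ have span at most $z$. Proposition 3.2 gives

$$\|\lambda_{\bar\pi_{t+1}}\|\le2\kappa(2z),\qquad \|\lambda_{\pi_{t+1}}\|\le2\kappa(2z)+H\delta_t/z .$$

Displacements never exceed $\gamma H$. So $\|\lambda_{\pi_{t+1}}\|$ and the minimum in Proposition 3.1 are both at most $k':=\bar k(z)+H\delta_t/z$. Propositions 3.1 and 4.1 now give

$$\Delta_{t+1}\le\frac{k'}{1+k'}\Delta_t+k'\epsilon_t+H\delta_t .$$

The right side is $z$-Lipschitz in $k'\ge0$. Replacing $k'$ by $\bar k(z)$ therefore changes it by at most $H\delta_t$. ∎

## D. Proof of Theorem 4.3

We use the conventions of Appendix A. The set $\mathcal O$ consists of the sinks. By symmetry we may replace $\zeta$ by $-\zeta$, so that $\hat u_t(o)=\epsilon_t\zeta_{t,o}/2$ at sinks and $\hat u_t=u_t$ elsewhere. "Step $t$" means the update from $\pi_t$ to $\pi_{t+1}$.

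We construct deterministic distributions $\mu_t$, supported outside $\mathcal O$, such that with probability at least $1-p$,

$$\mu_tu_t\ge y_t\qquad\text{for all }t\le\tau. \tag{17}$$

Since $u_t\ge0$, this implies both lower bounds in the theorem.

**Step 1. The MDP.** Begin with a state $x_0$ whose actions are *opt* $=(0)$ and $(y_0)$. Put $\mu_{-1}=\mu_0=x_0$. For each $t=0,\dots,\tau-1$ we add a stage. Within stage $t$, abbreviate

$$y=y_t,\qquad m=\min\{y_t,y_{t-1}\},\qquad \eta=\epsilon_t/2,$$

and set

$$k=\begin{cases}\kappa(\eta)&\text{if }\epsilon_t>m/2,\\ \kappa(m/8)/2&\text{if }\epsilon_t\le m/2,\end{cases}\qquad D=\max\{k\eta,H\delta_t\}.$$

Let $n=\lceil72\log(2\tau/p)\rceil$. The stage has states $w_1,\dots,w_{4n}$ and sinks $o_1,\dots,o_{4n}$. The actions at $w_i$, and a number $\ell$, depend on which of three cases applies.

*Case A: $H\delta_t\ge k\eta$.* Put $\ell=0$. The actions are *opt* $=(0)$ and *stay* $=(D)$. Both have $\lambda=0$.

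*Case B: $H\delta_t<k\eta$ and $\epsilon_t>m/2$.* Put $\ell=0$. The actions are *opt* $=(0;k,o_i)$ and *stay* $=(D)$. The latter is admissible at level $\eta$.

*Case C: $H\delta_t<k\eta$ and $\epsilon_t\le m/2$.* Put

$$b=\frac m4,\qquad \ell=\frac{kb}{1+k},\qquad K=\frac{\ell+D}b,\qquad \mu=\frac{\mu_t+\mu_{t-1}}2 .$$

Since $0<\eta\le b$, we have $\frac k{1+k}<K\le\min\{2k,1+k\}$. The actions are

$$\textit{opt}=(0;K,\mu),\qquad \textit{exit}=(kb;k,o_i),\qquad \textit{stay}=(Kb).$$

The last two have $\lambda\le2k=\kappa(b/2)$ and $h\ge\lambda b/2$, so they are admissible at level $b/2$.

Finally, add a state $x_{t+1}$ and put $k'=\kappa(y/2)$. Its actions are *opt* $=(0;k',\mu_t)$ and, for each $n$-element subset $I\subset\{1,\dots,4n\}$,

$$a_I=\big(k'(y-\ell);\,k',\,\nu_I\big),$$

where $\nu_I$ is uniform on $\{w_i:i\in I\}$. These actions are admissible at level $y/2$, because $\ell\le y/4$.

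If $k'\ge1$, put $\mu_{t+1}=x_{t+1}$. Otherwise, let $\mu_{t+1}$ place mass $1/2$ on $x_{t+1}$ and spread mass $1/2$ uniformly over $w_1,\dots,w_{4n}$.

Lemma A.1 gives the regularity claims of the theorem. The number of states is $1+\tau(8n+1)$.

**Step 2. The initial policy and the Actor.** The policy $\pi_0$ uses $(y_0)$ at $x_0$. If stage $0$ is in Case C, it uses *exit* at the states $w_i$ of that stage. It uses *opt* everywhere else. By (12) and induction over the stages, $\Delta_0=\mu_0u_0=y_0$.

The Actor minimizes (13). In ties it prefers *stay* to *exit*, orders the actions $a_I$ in a fixed way, and ranks *opt* last. There is one exception. If stage $t$ is in Case A and $\delta_t>0$, then at step $t$ the Actor selects *stay* at every $w_i$ of that stage. This lowers the one-step value by $D/H=\delta_t$, so (7) holds.

**Step 3. The states $w_i$.** Suppose (17) holds up to time $t$. Write $\zeta_{j,i}$ for the noise at time $j$ at the sink $o_i$ of stage $t$. We claim:

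- **(P1)** $u_t(w_i)\ge\ell$, with equality if $t=0$ or $\zeta_{t-1,i}\le0$.
- **(P2)** If $u_t(w_i)=\ell$, then $u_{t+1}(w_i)\ge\ell+D\,\mathbf 1\{\zeta_{t,i}\ge1\}$.

For $t=0$, (P1) follows from the choice of $\pi_0$. In Case A, both claims follow directly from the definition of the Actor.

In Case B, *stay* always scores $D=k\eta>0$. If $\zeta_{t-1,i}\le0$, then *opt* has a nonpositive score at step $t-1$, which gives (P1). If $u_t(w_i)=0$, then *opt* scores $D\zeta_{t,i}$ at step $t$, which gives (P2).

Now consider Case C. For each nonnegative $j\in\{t-1,t\}$ we have $\mu u_j\ge y_j/2\ge2b$. By (12), $u_j(w_i)$ equals $\ell$ under *exit* and $Kb=\ell+D$ under *stay*. Under *opt* it is at least $2bK/(1+K)$. This is at least $\ell$, because $K\ge\ell/b$ and $\ell/b\le1$. So $u_j(w_i)\ge\ell$ under all three actions.

Suppose $t\ge1$ and $\zeta_{t-1,i}\le0$, and put $u=u_{t-1}(w_i)$. At step $t-1$, *exit* scores at most $k(b-u)\le k(b-\ell)=\ell$. This is less than the score $Kb$ of *stay*. The score of *opt* is at least that of *exit*, as the following three cases show.

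- If $\pi_{t-1}$ uses *opt* at $w_i$, then by (12) the score of *opt* is $u\ge\ell$.
- If it does not and $u\le b$, that score is at least $K(2b-u)\ge Kb>\ell$.
- If it does not and $u>b$, then $u=Kb$. Since $K\le1+k$, the score is at least
$$Kb-K(u-b)\ge u-(1+k)(u-b)=b+k(b-u).$$

The Actor therefore selects *exit*, which proves (P1).

If $u_t(w_i)=\ell$, then at step $t$ *exit* scores $\ell+D\zeta_{t,i}$ and *stay* scores $\ell+D$. The score of *opt* is at least $K(2b-\ell)\ge\ell+D$. The Actor selects *stay* if $\zeta_{t,i}\ge1$ and *exit* otherwise. This proves (P2).

**Step 4. Concentration.** Let $I_t$ be the first $n$-element subset of $\{i:u_t(w_i)=\ell\}$ in the fixed ordering, if one exists. Consider two bad events at stage $t$.

1. $t\ge1$ and fewer than $n$ of the $4n$ variables $\zeta_{t-1,i}$ are nonpositive.
2. $I_t$ exists and fewer than $n/4$ of its elements satisfy $\zeta_{t,i}\ge1$.

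By Hoeffding's inequality, the first has probability at most $e^{-n/2}$. The set $I_t$ depends only on noise before time $t$, so the second has probability at most $e^{-2n(1/3-1/4)^2}=e^{-n/72}$. With probability at least $1-p$, no bad event occurs at any stage. We work on this event.

**Step 5. Induction.** Assume (17) up to time $t$. By (P1), the set $I_t$ exists, and it is the first set minimizing $\nu_Iu_t$. At step $t$, the score of $a_{I_t}$ minus the score of *opt* is $k'(y-\mu_tu_t)\le0$. So the Actor selects $a_{I_t}$ whenever $k'>0$.

By (P2), $\nu_{I_t}u_{t+1}\ge\ell+D/4$. Then (12) gives

$$u_{t+1}(x_{t+1})\ge\frac{k'}{1+k'}\Big(y+\frac D4\Big),$$

which also holds trivially if $k'=0$. In addition, the average of $u_{t+1}$ over all $4n$ states $w_i$ is at least $D/16$.

If $k'\ge1$, then $k'/(1+k')\ge1/2$. If $k'<1$, then $k'/(2+2k')\ge k'/(3+k')$. In both cases the definition of $\mu_{t+1}$ gives

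$$\mu_{t+1}u_{t+1}\ge\frac{k'}{3+k'}\,y+\frac D{32}. \tag{18}$$

It remains to compare (18) with (9). The third term of (9) is at most $D/64$.

Suppose $\epsilon_t\le y$. Then $\underline k(y+\epsilon_t)\le k'/3$, so the first term of (9) is at most $k'y/(3+k')$. The number $(m+\epsilon_t)/12$ is at most $\eta$ when $\epsilon_t>m/2$, and at most $m/8$ otherwise. Hence $\kappa((m+\epsilon_t)/12)\le2k$, and the second term is at most $2k\epsilon_t/256\le D/64$.

Suppose instead that $\epsilon_t>y$. Then $k=\kappa(\eta)$, and the first two terms sum to at most $2\underline k(2\epsilon_t)\epsilon_t\le k\epsilon_t/128\le D/64$.

In both cases $\mu_{t+1}u_{t+1}\ge y_{t+1}$, which proves (17). ∎

## E. Proof of Theorem 4.4

In this appendix and the next, rescale the rewards so that $\rho=1$, and write $\kappa=\kappa_q$. Then $R\ge\gamma H\ge1$. Since $\kappa(ax)\le a\kappa(x)$ for $a\ge1$,

$$\bar k\le8\kappa,\qquad \underline k\ge c_0\kappa,\qquad c_0:=1/3072. \tag{19}$$

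Take $c=400^{-1/q}$ and $C=c_0^{-2}$.

**Part 1.** Put $f=\epsilon^{1+q}+H\delta\le c$. By (9), (10) and (19), $G_t\ge c_0f$ for all $t\ge1$.

For the upper bound, write $k=8\kappa(x+\epsilon)$ and define

$$\Phi(x)=\frac k{1+k}x+k\epsilon+2H\delta .$$

This map is continuous and nondecreasing, and Theorem 4.2 gives $\Delta_{t+1}\le\Phi(\Delta_t)$. The inequality $\Phi(x)<x$ is equivalent to

$$F(x):=(1+k)(k\epsilon+2H\delta)<x.$$

For $x\le1$, we have $k\le16$ and $\epsilon(x+\epsilon)^q\le\epsilon^q(x+\epsilon)$. Hence

$$F(x)\le136\,\epsilon^qx+136f\le x/2+136f .$$

Let $X=\max\{1,\Delta\}$. For $1\le x\le X$, we have $1\le\kappa(x)\le x$ and $k\le16\kappa(x)$. We also have $\epsilon\kappa(x)^2/x\le\max\{\epsilon,\Gamma\}\le c$. Hence

$$F(x)/x\le272\,\epsilon\kappa(x)^2/x+34H\delta\le306c<1 .$$

So $\Phi(x)<x$ on $(272f,X]$, an interval that contains $X$. The orbit of $X$ under $\Phi$ decreases to a fixed point, which must be at most $272f$. This orbit dominates $G_t$, so $\limsup G_t\le272f$.

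**Part 2.** Since $\epsilon<1<\Gamma$, we must have $q>1/2$ and $x_0:=\min\{\Delta,R\}>1$. Now write $k=c_0\kappa(x)$ and define the continuous nondecreasing map

$$\psi(x)=\frac k{1+k}x+k\epsilon .$$

For $x>0$, it satisfies $\psi(x)>x$ whenever $k^2\epsilon\ge x$. On $[x_0,R]$ this condition holds because $c_0^2\epsilon x^{2q-1}\ge c_0^2\Gamma\ge1$. In particular, $x_1:=(c_0\gamma H)^2\epsilon\ge R$. The condition also holds on $[R,x_1]$, where $k=c_0\gamma H$. So the orbit of $x_0$ under $\psi$ is nondecreasing and eventually exceeds $x_1$.

By (9), $y_{t+1}\ge\psi(\min\{y_t,y_{t-1}\})$. Induction gives $y_t\ge\psi^{\lceil t/2\rceil}(x_0)$, where the exponent denotes iteration. Therefore $\liminf G_t\ge x_1\gtrsim H^2\epsilon$.

Conversely, (8) with $\bar k\le\gamma H$ gives $\limsup G_t\le H^2(\epsilon+2\delta)$. This is of order $H^2\epsilon$, since $H^2\delta\le H\le2R\le2x_1\le2H^2\epsilon$.

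For the last claim, put $\ell=x_0/5$. Then $\epsilon\ell^{2q-1}\ge\Gamma/5\ge6$. It follows that $\ell>1$, that $\kappa(\ell)=\ell^q\ge\ell^{2q-1}\ge6$, and that $6\ell/\kappa(\ell)^2\le\epsilon$. Proposition 2.3 now gives the required run. ∎

## F. Proof of Theorem 4.5

Recall that $\rho=1$. Put $V=\int_1^\Delta x^{5q-3}dx$.

**Step 1. A schedule.** Let $K(x)=32x^q$. The map $x\mapsto xK(x)/(1+K(x))$ is an increasing bijection of $(0,\infty)$ that lies strictly below the identity. We may therefore define $z_0=\alpha<z_1<z_2<\cdots$ by

$$z_{j-1}=\frac{K(z_j)}{1+K(z_j)}\,z_j .$$

The sequence is unbounded, since the map has no positive fixed point. Let $\tau$ be the first index with $z_\tau\ge\Delta$. At step $t$, write $z=z_{\tau-t}$ and $K=K(z)$, and choose

$$\epsilon_t=\frac z{(1+K/2)(1+K)} .$$

If $\Delta_t\le z$, then $\bar k(\Delta_t+\epsilon_t)\le8\kappa(2z)\le K/2$. Theorem 4.2 gives

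$$\Delta_{t+1}\le\frac{K/2}{1+K/2}\,z+\frac K2\,\epsilon_t=\frac K{1+K}\,z=z_{\tau-t-1}.$$

By induction, $G_\tau\le\alpha$.

**Step 2. Its length and cost.** First consider the indices $j\ge1$ with $K(z_j)\le1$. If there are any, they form an initial segment $1,\dots,J$. For these indices,

$$z_{j-1}\le z_j/2,\qquad K(z_{j-1})\le K(z_j)^{1+q}.$$

Thus $K(z_{J-1})\le2^{-q}$ and $\alpha^q\le K(z_0)\le2^{-q(1+q)^{J-1}}$. It follows that $J\lesssim\log\log(1/\alpha)$.

At these steps $\epsilon_t\ge z_j/3$, so they contribute at most $12z_1^{-2}$ to $\sum\epsilon_t^{-2}$. Since $\alpha\le32z_1^{1+q}$, this contribution is $\lesssim\alpha^{-2/(1+q)}$.

The other indices $1\le j\le\tau$ satisfy $z_j\le2z_{j-1}$, so $32^{-1/q}<z_j<2\Delta$. Cover this range by dyadic intervals $(x,2x]$ with $x\ge32^{-1/q}$. Because $z_j-z_{j-1}=z_j/(1+K(z_j))$, each interval contains $\lesssim x^q$ of the $z_j$. Each corresponding step has $\epsilon_t^{-2}\lesssim x^{4q-2}$.

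Summing over the intervals gives $\lesssim\Delta^q$ steps, at a cost $\lesssim\sum_xx^{5q-2}\lesssim1+V$. This proves both upper bounds.

**Step 3. Lower bounds from the final phase.** By (10), it suffices to consider a schedule with $y_\tau\le\alpha$. Necessarily $\tau\ge1$. By (9) and (19),

$$\alpha\ge c_0\,\kappa(\epsilon_{\tau-1})\,\epsilon_{\tau-1}.$$

Treating $\epsilon_{\tau-1}\le1$ and $\epsilon_{\tau-1}>1$ separately gives $\epsilon_{\tau-1}\le\alpha^{1/(1+q)}/c_0$.

We also have $y_{t+1}\ge\frac{c_0}2\min\{y_t,1\}^{1+q}$. Since $y_0\ge1$, iterating gives $\alpha\ge(c_0/2)^{((1+q)^\tau-1)/q}$. Together with $\tau\ge1$, these two facts yield

$$\tau\gtrsim\log\log(1/\alpha),\qquad \sum_t\epsilon_t^{-2}\gtrsim\alpha^{-2/(1+q)}. \tag{20}$$

**Step 4. Lower bounds from the initial phase.** Consider each $x=\Delta/(2\cdot4^j)$, $j\ge0$, for which $k:=c_0x^q\ge1$. Then $\alpha<x\le R$. Let $b\le\tau$ be the first time with $y_b<x$. Let $a$ be the last time before $b$ with $y_a\ge2x$.

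For $a\le t<b$, both $y_t$ and $y_{t-1}$ are at least $x$. By (9) and (19),

$$y_{t+1}\ge\frac k{1+k}\,y_t+k\epsilon_t\ge\min\{y_t,2x\}-\frac{2x}k+k\epsilon_t. \tag{21}$$

The minimum equals $2x$ at $t=a$ and equals $y_t$ for $a<t<b$. Summing (21), with $N=b-a$, gives

$$x>y_b\ge2x-\frac{2xN}k+k\sum_{t=a}^{b-1}\epsilon_t .$$

Hence $N>k/2$, and the average of $\epsilon_t$ over these steps is at most $2x/k^2$. By Jensen's inequality,

$$\sum_{t=a}^{b-1}\epsilon_t^{-2}\ge\frac{Nk^4}{4x^2}\ge\frac{c_0^5}8\,x^{5q-2}.$$

The first inequality in (21) and $k\ge1$ give $y_b\ge x/2$. So the time interval associated with $x/4$ starts no earlier than $b$, and the intervals for different $x$ are disjoint. The omitted values of $x$ lie below the constant $c_0^{-1/q}$. Summing over $x$ gives

$$\tau+1\gtrsim\Delta^q,\qquad 1+\sum_t\epsilon_t^{-2}\gtrsim V .$$

Both right sides in (20) are at least $1$, so combining these bounds with (20) proves (11). ∎

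## G. Proof of Proposition 4.6

We use the notation of Appendix C, and write $d=d_s(\pi',\pi^*)$ at each state $s$.

Comparing the maximizer $\pi'$ with $\pi_t$ gives $(T^{\pi'}\hat v_t-T^{\pi_t}\hat v_t)(s)\ge\gamma\epsilon\,d_s(\pi',\pi_t)$. By (3), $T^{\pi'}v^{\pi_t}\ge v^{\pi_t}$, and so $u'\le u$.

Comparing $\pi'$ with $\pi^*$ and using the triangle inequality gives $(T^{\pi'}\hat v_t-T^{\pi^*}\hat v_t)(s)\ge-\gamma\epsilon d$. Put $z=\Delta_t+2\epsilon$. By (3) and (4),

$$h_{\pi'}(s)/H\le\gamma\big[(P^*-P')u\big](s)+2\gamma\epsilon d\le\gamma dz .$$

The argument in (14) then gives $\|\lambda_{\pi'}\|\le\bar k(z)$. Moreover, (15) holds with $f=u'$ and an extra term $2\gamma\epsilon d$ on the right. Hence (16) holds with $z$ in place of $\Delta_t$, which proves the recursion.

For the last claim, let $\rho=1$. The right side of the recursion is continuous and nondecreasing in $x=\Delta_t$. It is less than $x$ whenever $2\epsilon\,\bar k(x+2\epsilon)<x$. We have

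$$2\epsilon\,\bar k(x+2\epsilon)\le8(2\epsilon)^q(x+2\epsilon)\le x/2+32\epsilon^{1+q}.$$

The condition therefore holds for every $x>64\epsilon^{1+q}$. The orbit argument of Appendix E, Part 1, completes the proof. ∎

## H. Critics That Estimate Q-functions

Given $M$, define an MDP $M'$ whose states are the state-action pairs $(s,a)$. An action of $M'$ is a deterministic policy $g$ of $M$. Taking $g$ at $(s,a)$ earns $r(s,a)$ and leads to $(s',g(s'))$, where $s'\sim P(\cdot|s,a)$.

A policy $\pi$ of $M$ corresponds to drawing $g$ from the product of the distributions $\pi(\cdot|s')$. Its value in $M'$ is $Q^\pi$. If $\pi$ is within $\delta$ of greedy for an estimate $\hat Q$ at every state of $M$, then it satisfies (7) in $M'$ with error $\gamma\delta$. The upper bounds for (6)–(7) therefore apply to $\|Q^*-Q^{\pi_t}\|$, with modulus $\kappa_{M'}$.

To bound this modulus, let $\mathrm{gap}(s)=\min_{a\ne\pi^*(s)}[v^*(s)-Q^*(s,a)]$. If $\mathrm{sp}(Q-Q^*)\le x$, then

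$$\max_aQ(s',a)-Q(s',\pi^*(s'))\le x\,\mathbf 1\{\mathrm{gap}(s')<x\}.$$

Taking expectations over $s'$ gives

$$\kappa_{M'}(x)\le\gamma H\max_{s,a}P\big(\mathrm{gap}(s')<x\mid s,a\big).$$

A uniform margin condition $P(\mathrm{gap}(s')<x\mid s,a)\le(x/R)^q$ thus places $M'$ in $\mathcal M(\kappa_q)$, with $\rho=R(\gamma H)^{-1/q}$.
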